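\documentclass[11pt]{article}

\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Ball}{\mathbb B}
\newcommand{\EI}{\operatorname{EI}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eN}{\varepsilon_N}

\title{Saturation of fixed-prior expected improvement:\\
exact simple-regret rates for objectives\\
smoother than the Mat\'ern RKHS}
\author{Claude}
\date{Autonomous unpublished manuscript}

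\begin{document}
\maketitle

\begin{abstract}
Vazquez and Petit proved that expected improvement (EI), computed from a fixed
Mat\'ern prior of smoothness $\nu$, has simple regret $O(N^{-\nu/d})$ after
$N$ exact evaluations of a function in the RKHS of that prior.  We determine
how far this bound improves when the objective belongs to a ball of the
Mat\'ern RKHS of smoothness $\beta\geq\nu$ and has a minimizer away from the
boundary.  The minimax rate on this class is $N^{-\beta/d}$.

For every deterministic EI policy, with exact or approximate maximization, the
worst-case simple regret has exact order $N^{-\min\{\beta,\max(\nu,2)\}/d}$,
multiplied by $\sqrt{\log N}$ when $\nu<\beta=2$.  Thus EI adapts to unknown
smoothness below two.  When $\nu\geq2$, it gains nothing from additional
smoothness: the rate $N^{-\nu/d}$ is attained on a one-parameter family of
$C^\infty$ functions.

The same threshold decides whether the loss can be repaired after the run.  If
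$\nu\leq2$, a final recommendation computed from the EI observations attains
$N^{-\beta/d}$, for every $\beta\geq\nu$.  If $\nu>2$, every recommendation
rule obeys a polynomial lower bound whose exponent does not depend on $\beta$.
For exact EI, such a bound persists under random initial designs, random
tie-breaking, and randomized recommendations.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Consider the minimization of a deterministic function $f$ over a compact set
$\X\subset\R^d$ from exact evaluations at points $x_1,x_2,\ldots$  After an
initial design of $n_0\geq1$ points, the queries are chosen by the expected
improvement (EI) criterion of \citet{mockus1978} and \citet{jones1998}.  The
criterion is computed from a centered Gaussian process with covariance
$\sigma^2k_\nu$, where $k_\nu$ is a Mat\'ern kernel of smoothness $\nu>0$ and
all parameters are fixed.  An exact EI policy queries a maximizer of the
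criterion.  A weak-EI policy only has to reach a fraction $\eta\in(0,1]$ of
the maximum.  Performance after $N$ evaluations is measured by the simple
regret
$$
  r_N:=\min_{1\leq i\leq N}f(x_i)-\min_{x\in\X}f(x).
$$

The value of $\nu$ is commonly set to $3/2$ or $5/2$ without knowledge of the
regularity of $f$, and many objectives are much smoother than either choice
suggests.  We therefore distinguish the smoothness $\nu$ of the model from the
smoothness $\beta\geq\nu$ of the objective.  Both are measured on the Mat\'ern
scale.

\paragraph{Previous results and minimax comparisons.}
On a ball of the reproducing-kernel Hilbert space (RKHS) of $k_\beta$, the
minimax rate is $N^{-\beta/d}$ \citep[Theorem~1]{bull2011}.  For EI,
\citet[Theorem~2]{bull2011} obtained the exponent $\min(\nu,1)/d$.
\citet[Theorem~6.3]{vp2026} raised this exponent to $\nu/d$ for all weak-EI
policies, which settles the case $\beta=\nu$.

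For $\beta>\nu$, these results place the worst-case regret of EI between
$N^{-\beta/d}$ and $N^{-\nu/d}$.  The narrow bumps that prove sharpness for
$\beta=\nu$ do not stay in any ball of a smoother space.  Moreover, kernel
interpolants are known to converge faster for functions smoother than their
RKHS requires \citep{schaback1999}.  One might thus expect the bound of
Vazquez and Petit to improve with $\beta$.  We show that it does so if and
only if $\nu<2$, and never beyond $N^{-2/d}$.

\paragraph{Related work.}
Three earlier ideas are close to our constructions.  First,
\citet[Theorem~3]{yarotsky2013} starts EI at a minimizer and shows that, for
analytic kernels in dimension one, the queries collapse rapidly onto that
point.  \citet{wangEGO2026} use the same initialization to prove linear
cumulative regret when $d=1$ and $\nu=5/2$.  Second,
\citet[Section~4]{wangTS2026} show that Thompson sampling loses a factor
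$\sqrt{\log N}$ when $d=1$ and $\nu=\beta=5/2$.  They let a plateau compete
with an optimum located next to an observed point, and so do we.  Third,
\citet[Theorem~2]{liu2026} shows that exact EI rarely returns near an optimum
contained in the initial design.  For quadratic growth and $\nu>2$, the number
of queries within distance $\ell$ of it is $O(\log N+N\ell^{d(1-2/\nu)})$.
Our argument needs a bounded number of such queries and a lower bound on the
product of their distances to the optimum.  We obtain both in the presence of
a plateau.

We know of no earlier lower bound showing that fixed-prior EI loses a power of
$N$ in simple regret on a smoothness class contained in its own RKHS.

\paragraph{Main results.}
Let $\F_\beta$ consist of the functions in a ball of the RKHS of $k_\beta$
that have a minimizer in a fixed compact subset of $\operatorname{int}\X$.
Theorem~\ref{thm:rates} gives, for every deterministic weak-EI policy,
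\begin{equation}
  \sup_{f\in\F_\beta}r_N\asymp
  \begin{cases}
    N^{-\beta/d}, & \nu\leq\beta<2,\\
    N^{-2/d}\sqrt{\log N}, & \nu<\beta=2,\\
    N^{-2/d}, & \nu<2<\beta,\\
    N^{-\nu/d}, & 2\leq\nu\leq\beta.
  \end{cases}
  \label{eq:rates}
\end{equation}
The lower bounds hold at every large budget, in every dimension, and for every
fixed initial design and tie-breaking rule.

Simple regret assesses the best query point, and a better point might be
computable from the same observations.  Theorem~\ref{thm:recommendation} shows
that a suitable final recommendation attains the minimax rate for every
$\beta\geq\nu$ if and only if $\nu\leq2$.  The two usual Mat\'ern models lie
on opposite sides of this threshold.  Observations collected with $\nu=3/2$
support the rate $N^{-\beta/d}$ for every $\beta\geq3/2$.  Those collected with
$\nu=5/2$ support no exponent above $5(d+7)/(4d)$, however large $\beta$ is.
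Theorem~\ref{thm:randomized} shows that, for exact EI with $\nu>2$, the
exponent remains bounded when the initial design is random.

\paragraph{Lower bounds from local innovation estimates.}
A plateau at the level of the best observation keeps the maximal EI at least
of order $N^{-\nu/d}$.  We show that this keeps all later queries out of a
ball around a best point near which $f$ varies quadratically.  The ball has
radius of order $N^{-\max(\nu,2)/(2d)}$, and a smooth quadratic well fits
inside it.  When $\nu>2$, a Gram determinant also shows that few queries lie
anywhere near this ball.  A polynomial of bounded degree vanishes at all of
them and has a gradient large enough to move the minimizer.

\paragraph{Scope and organization.}
Policies are deterministic except in Theorem~\ref{thm:randomized}.
Sections~\ref{sec:setting} and~\ref{sec:local} collect the estimates from
which Section~\ref{sec:rates} derives~\eqref{eq:rates}.
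Section~\ref{sec:gram} contains the determinant and polynomial lemmas.
Section~\ref{sec:minimax} treats arbitrary recommendations, and
Section~\ref{sec:discussion} states what remains open.  The longer proofs are
in the appendices.

\section{Setting and preliminary results}
\label{sec:setting}

\subsection{Mat\'ern spaces and objective classes}

Let $\X\subset\R^d$ be compact, and let $\K\subset\operatorname{int}\X$ be
compact with nonempty interior.  Write $\Ball(x,\ell)$ for the closed
Euclidean ball, $y^{(j)}$ for the $j$th coordinate of $y$, and $\mathcal P_L$
for the polynomials of total degree at most $L$.  Choose $\ell_\K\in(0,1]$ such
that $\Ball(x,\ell_\K)\subset\X$ for all $x\in\K$.  Fix a $C^\infty$ function
$\chi:\R^d\to[0,1]$ that is supported in $\Ball(0,1)$ and equals one on
$\Ball(0,1/2)$.

For $\gamma>0$, let $k_\gamma$ be the isotropic Mat\'ern kernel with smoothness
$\gamma$, unit diagonal, and a fixed lengthscale.  Its RKHS on $\R^d$ is
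denoted by $\Hh_\gamma$.  The norm $\norm\cdot_\gamma$ is equivalent to the
Sobolev norm of order $\gamma+d/2$ \citep[Corollary~10.13]{wendland2005}:
$$
  \norm g_\gamma^2\asymp
  \int_{\R^d}|\widehat g(\xi)|^2(1+|\xi|^2)^{\gamma+d/2}\,d\xi .
$$
For $0<\ell\leq1$, $x\in\R^d$, and an integer $L$ with $L+1>\gamma$, we have
\begin{align}
  \norm{g(\cdot/\ell)}_\gamma&\leq C\ell^{-\gamma}\norm g_\gamma,
  \label{eq:scaling}\\
  \inf_{Q\in\mathcal P_L}\sup_{\Ball(x,\ell)}|g-Q|
  &\leq C\ell^\gamma\norm g_\gamma.
  \label{eq:polynomial}
\end{align}
The first estimate is a change of variables.  For the second, split $g$ at
frequency $1/\ell$ and apply the Cauchy--Schwarz inequality.  The
high-frequency part is bounded by $C\ell^\gamma\norm g_\gamma$.  The
derivatives of order $L+1$ of the other part are bounded by
$C\ell^{\gamma-L-1}\norm g_\gamma$, so its Taylor polynomial serves as $Q$.

Objectives are defined on $\R^d$ and queried only in $\X$.  Put
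$f^\star:=\min_\X f$.  For $B>0$ and $\beta\geq\nu$, define
$$
  \F_\beta:=\bigl\{f\in\Hh_\beta:\ \norm f_\beta\leq B,\
  \textstyle\min_\K f=f^\star\bigr\}.
$$
There is a number $B_\nu$ such that $\norm f_\nu\leq B_\nu$ on $\F_\beta$, and
this bound is assumed of every objective below.  Positive constants $c,C$ may
change from line to line.  They may depend on $\X$, $\K$, $B$, $\beta$, the
prior, and the policy, but not on $f$, $n$, or $N$.  The budget $N$ includes
the initial design and is always taken sufficiently large.

\begin{lemma}[Growth above the minimum]
\label{lem:growth}
Let $\omega_\beta(\ell)$ equal $\ell^\beta$ if $\beta<2$,
$\ell^2\sqrt{\log(e/\ell)}$ if $\beta=2$, and $\ell^2$ if $\beta>2$.  Let
$f\in\F_\beta$ have a minimizer $x^\star\in\K$.  Then
\begin{equation}
  f(x)-f^\star\leq C\omega_\beta(\ell),
  \qquad x\in\Ball(x^\star,\ell),\quad 0<\ell\leq\ell_\K.
  \label{eq:growth}
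\end{equation}
If $\beta>2$, then also
\begin{equation}
  f(x)-f^\star\geq c|\nabla f(x)|^2,\qquad x\in\K.
  \label{eq:descent}
\end{equation}
\end{lemma}

\begin{proof}
For $|y|\leq\ell$, we have $f(x^\star-y)\geq f^\star$.  Hence
$f(x^\star+y)-f^\star$ is at most the second difference
$f(x^\star+y)+f(x^\star-y)-2f(x^\star)$.  By Fourier inversion and the
Cauchy--Schwarz inequality, this is at most
$$
  CB\biggl(\int\min\{1,\ell|\xi|\}^4(1+|\xi|^2)^{-\beta-d/2}\,d\xi\biggr)^{1/2}
  \leq C\omega_\beta(\ell).
$$
If $\beta>2$, the gradient and Hessian are uniformly bounded on $\F_\beta$.
For small $c$, the point $x-c\nabla f(x)$ therefore lies in $\X$ and has value
at most $f(x)-c|\nabla f(x)|^2/2$.
\end{proof}

\subsection{Innovations and expected improvement}

For a finite tuple $\mathbf y$, the power function $P_{\mathbf y}(x)$ is the
distance in $\Hh_\nu$ from $k_\nu(\cdot,x)$ to the span of the functions
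$k_\nu(\cdot,y_i)$.  Put $X_n:=\{x_1,\ldots,x_n\}$.  The normalized posterior
standard deviation is
\begin{equation}
  s_n(x):=P_{(x_1,\ldots,x_n)}(x)
  =\sup\{|g(x)|:\ \norm g_\nu\leq1,\ g|_{X_n}=0\}\leq1,
  \label{eq:power}
\end{equation}
and $v_{n+1}:=s_n(x_{n+1})$ is the innovation norm of the next query.  The
posterior mean $\mu_n$ satisfies $|f-\mu_n|\leq B_\nu s_n$.

Let $m_n:=\min_{X_n}f$ and $I_n(x):=(m_n-f(x))_+$.  With $\Phi$ and $\phi$ the
standard normal distribution function and density, the function
$\tau(u):=u\Phi(u)+\phi(u)$ is positive and increasing.  The criterion is
$$
  \EI_n(x)=\sigma s_n(x)\,
  \tau\biggl(\frac{m_n-\mu_n(x)}{\sigma s_n(x)}\biggr),
$$
with $\EI_n(x)=I_n(x)$ when $s_n(x)=0$.  We write
$$
  E_n:=\max_{x\in\X}\EI_n(x),\qquad \eN:=N^{-\nu/d}.
$$
A deterministic weak-EI policy has a fixed initial design.  For $n\geq n_0$,
it chooses $x_{n+1}$ as a function of the past observations, subject to
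$\EI_n(x_{n+1})\geq\eta E_n$.  Exact EI is the case $\eta=1$.

\begin{proposition}[\citealp{vp2026}]
\label{prop:vp}
Along every weak-EI trajectory, the following statements hold.
\begin{enumerate}
\item There is $\kappa>0$, depending only on $B_\nu/\sigma$, such that, for
$n\geq n_0$ and $x\in\X$,
\begin{equation}
  \max\{I_n(x)-B_\nu s_n(x),\,\kappa I_n(x)\}
  \leq\EI_n(x)\leq I_n(x)+Cs_n(x).
  \label{eq:comparison}
\end{equation}
\item The smallest of any $m$ post-initial innovation norms is at most
$Cm^{-\nu/d}$.
\item The simple regret satisfies $r_N\leq C\eN$.
\item The query points are dense in $\X$.
\end{enumerate}
\end{proposition}

In that paper, part~1 is Lemma~3.1 with Remark~3.3, and part~2 is Lemma~4.2
with Proposition~6.2.  Parts~3 and~4 are Theorems~6.3 and~2.3.  They apply here
because restriction to $\X$ does not increase RKHS norms and leaves power
functions unchanged.

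\subsection{The size of the maximal EI}

\begin{lemma}[EI at uncertain points]
\label{lem:hole}
For every $A\geq0$ there is $c_A>0$ with the following properties, for
$n\geq n_0$ and $x\in\X$.
\begin{enumerate}
\item If $f(x)-m_n\leq As_n(x)$, then $E_n\geq c_As_n(x)$.
\item If $0<h\leq1$, $\Ball(x,h)\cap X_n=\varnothing$, and
$f(x)-m_n\leq Ah^\nu$, then $E_n\geq c_Ah^\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
In part~1, $\mu_n(x)-m_n\leq(A+B_\nu)s_n(x)$, so
$\EI_n(x)\geq\sigma\tau(-(A+B_\nu)/\sigma)s_n(x)$.  In part~2, insert a
multiple of $\chi((\cdot-x)/h)$ in~\eqref{eq:power}.  By~\eqref{eq:scaling},
this gives $s_n(x)\geq ch^\nu$, and part~1 applies.
\end{proof}

\begin{lemma}[Maximal EI and plateaus]
\label{lem:level}
Along every weak-EI trajectory,
\begin{equation}
  \min_{n_0\leq n\leq N}E_n\leq C\eN.
  \label{eq:level-upper}
\end{equation}
Suppose now that $f$ vanishes on a fixed ball $U\subset\X$, that
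$n_0\leq n\leq N$, and that $m_n\geq-3\eN$.  Then, with constants that also
depend on $U$,
\begin{align}
  E_n&\geq c\eN,\label{eq:plateau}\\
  f(x_{n+1})-m_n&\leq C\sqrt{\log N}\,v_{n+1}.\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
By~\eqref{eq:comparison}, $\eta E_n\leq r_n+Cv_{n+1}$.  Among the indices
$N/2\leq n\leq N$, take one with the smallest $v_{n+1}$.  Parts~2 and~3 of
Proposition~\ref{prop:vp} give~\eqref{eq:level-upper}.

The ball $U$ contains $N+1$ disjoint balls of radius $cN^{-1/d}$.  One of them
misses $X_n$, so Lemma~\ref{lem:hole} gives~\eqref{eq:plateau}.  If
$v_{n+1}=0$, positivity of $\EI_n(x_{n+1})$ forces $f(x_{n+1})<m_n$.
Otherwise put
$$
  u:=\frac{f(x_{n+1})-m_n}{\sigma v_{n+1}}-\frac{B_\nu}{\sigma}.
$$
If $u>0$, then
$c\eta\eN\leq\EI_n(x_{n+1})\leq\sigma\tau(-u)\leq\sigma e^{-u^2/2}$.  Hence
$u\leq C\sqrt{\log N}$, which proves~\eqref{eq:tail}.
\end{proof}

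\section{Local geometry of EI trajectories}
\label{sec:local}

\subsection{Density near a minimizer}

When $\nu\leq2$, the growth of $f$ at distance $\ell$ from a minimizer is at
most of order $\ell^\nu$.  This is also the order of the standard deviation
left by a hole of comparable radius, so EI fills such holes.

\begin{proposition}[Local density]
\label{prop:density}
Let $\nu\leq2$, $\beta>\nu$, and $0<\delta\leq1/2$.  There is $K\geq1$ such
that the following holds for every $f\in\F_\beta$ and every minimizer
$x^\star\in\K$.  If $KN^{-1/d}\leq\ell\leq\ell_\K$, then each point of
$\Ball(x^\star,\ell)$ is within distance $\delta\ell$ of $X_N$.
\end{proposition}

\begin{proof}
The assumptions on $\nu$ and $\beta$ give $\omega_\beta(\ell)\leq C\ell^\nu$.
Suppose that $x\in\Ball(x^\star,\ell)$ and that $\Ball(x,\delta\ell)$ misses
$X_N$.  By~\eqref{eq:growth}, $f(x)-m_n\leq C\delta^{-\nu}(\delta\ell)^\nu$
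for all $n_0\leq n\leq N$.  Lemma~\ref{lem:hole} gives
$E_n\geq c_\delta\ell^\nu\geq c_\delta K^\nu\eN$ for all these $n$.  For large
$K$, this contradicts~\eqref{eq:level-upper}.
\end{proof}

\subsection{An excluded ball around the best point}

Put
$$
  p:=\min(\nu,2),\qquad \theta:=\tfrac12\min(\nu,1).
$$
The standard deviation vanishes at a query point.  The next lemma shows that
it becomes small near that point at a rate independent of the other queries.

\begin{lemma}[Decay near a query point]
\label{lem:decay}
Let $z\in X_n$ and $0<\ell\leq1$.  If $s_n\leq A\ell^p$ on $\Ball(z,\ell)$,
then
$$
  s_n(x)\leq C_A\,\ell^p\,(|x-z|/\ell)^\theta,\qquad x\in\Ball(z,\ell).
$$
\end{lemma}

\begin{proof}
Let $g$ be admissible in~\eqref{eq:power}, and set
$G(y):=\ell^{-p}g(z+\ell y)$.  Then $G(0)=0$ and $|G|\leq A$ on $\Ball(0,1)$.
By~\eqref{eq:polynomial} with $\gamma=p$, there are $Q_j\in\mathcal P_2$,
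$j\geq0$, such that $|G-Q_j|\leq C2^{-pj}$ on $\Ball(0,2^{-j})$.  Equivalence
of norms on $\mathcal P_2$ and scaling give
$$
  |\nabla Q_0|\leq C_A\ \text{ on }\Ball(0,1),\qquad
  |\nabla(Q_j-Q_{j-1})|\leq C2^{(1-p)j}\ \text{ on }\Ball(0,2^{-j}).
$$
For $2^{-J-1}<|y|\leq2^{-J}$, compare $G$ with $Q_J$ at $y$ and at $0$.  This
yields
$$
  |G(y)|\leq C2^{-pJ}+C_A2^{-J}\sum_{j=0}^J2^{(1-p)j}
  \leq C_A(J+1)2^{-2\theta J}\leq C_A|y|^\theta.
$$
Take the supremum over $g$.
\end{proof}

\begin{proposition}[Excluded ball]
\label{prop:excluded}
Let $n\geq n_0$, and let $z\in X_n$ satisfy $f(z)=m_n$ and
$\Ball(z,\ell_0)\subset\X$, where $\ell_0\leq1$.  Let $0<t\leq\ell_0$, and
suppose that
\begin{equation}
  \sup_{\Ball(z,\ell)}|f-f(z)|\leq M\ell^p,\qquad t\leq\ell\leq\ell_0.
  \label{eq:flat}
\end{equation}
If a weak-EI policy selects $x_{n+1}\in\Ball(z,t)$, then $E_n\leq Ct^p$.  The
constant depends on $M$ and $\ell_0$, but not on $t$ or $X_n$.
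\end{proposition}

\begin{proof}
Put $\ell:=\min\{E_n^{1/p},\ell_0\}$.  Since~\eqref{eq:comparison} bounds $E_n$
by a constant, $\ell^p\leq E_n\leq C\ell^p$.  It suffices to prove
$\ell\leq Ct$, so assume $\ell>t$.

Let $x\in\Ball(z,\ell)$.  If $s_n(x)\geq\ell^p$, then
$f(x)-m_n\leq Ms_n(x)$, and Lemma~\ref{lem:hole} gives $s_n(x)\leq CE_n$.
Thus $s_n\leq C\ell^p$ on $\Ball(z,\ell)$.  Now apply
Lemma~\ref{lem:decay}, \eqref{eq:flat}, and~\eqref{eq:comparison} at the
selected point:
$$
  \eta\ell^p\leq\EI_n(x_{n+1})\leq Mt^p+C\ell^p(t/\ell)^\theta.
$$
After division by $\ell^p$, this bounds $t/\ell$ below.
\end{proof}

\section{Rates on smoother Mat\'ern classes}
\label{sec:rates}

\subsection{A one-parameter family of objectives}
\label{sec:family}

Fix a deterministic weak-EI policy and run it on the zero function.  By
density, there is $n_1\geq n_0$ such that $X_{n_1}$ contains a point of
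$\operatorname{int}\K$.  Translate the coordinates so that this point is $0$.
Choose $\ell_0\in(0,1/2]$ such that $\Ball(0,2\ell_0)$ lies in $\K$ and
contains no other point of $X_{n_1}$.  Let $U$ be a ball in
$\Ball(0,2\ell_0)\setminus\Ball(0,\ell_0)$.

Any function that is supported in $\Ball(0,\ell_0)$ and vanishes at $0$
produces the same first $n_1$ queries, with $m_{n_1}=0$.  It vanishes on $U$
and, if continuous, has a minimizer in $\K$.  With
$\psi:=\chi(\cdot/\ell_0)$, define
\begin{equation}
  f_t(y):=b\,\psi(y)\bigl(|y|^2-2ty^{(1)}\bigr),
  \qquad 0\leq t\leq\ell_0/4.
  \label{eq:family}
\end{equation}
This family is bounded in every $\Hh_\gamma$.  Choose $b>0$ so that
$\norm{f_t}_\beta\leq B/2$ for all $t$.  The function $f_t$ is nonnegative
outside $\Ball(0,2t)$, and its minimum is $-bt^2$.

\begin{proposition}[Regret on the smooth family]
\label{prop:family}
There is $c>0$ such that, for $t=c\eN^{1/p}$, the regret on $f_t$ is
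$$
  r_N=bt^2=bc^2N^{-\max(\nu,2)/d}.
$$
\end{proposition}

\begin{proof}
We show by induction that $m_n=0$ for $n_1\leq n\leq N$.  For
$2t\leq\ell\leq\ell_0$, we have $|f_t|\leq2b\ell^2\leq2b\ell^p$ on
$\Ball(0,\ell)$.  Suppose that $m_n=0$ and $|x_{n+1}|\leq2t$.  Then
\eqref{eq:plateau} and Proposition~\ref{prop:excluded} give
$$
  c'\eN\leq E_n\leq C(2t)^p=C(2c)^p\eN,
$$
where $c'$ and $C$ do not depend on $c$.  This is impossible for small $c$.
Hence $|x_{n+1}|>2t$ and $m_{n+1}=0$.  Finally, $2\nu/p=\max(\nu,2)$.
\end{proof}

\subsection{Exact orders}

Write $R_N^{\mathrm{EI}}(\beta):=\sup_{f\in\F_\beta}r_N$ for the worst-case
regret of the policy.

\begin{theorem}[Simple-regret rates for smoother objectives]
\label{thm:rates}
Let $d\geq1$ and $\beta\geq\nu>0$.  For every deterministic weak-EI policy,
$R_N^{\mathrm{EI}}(\beta)$ has the order stated in~\eqref{eq:rates}.
\end{theorem}

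\paragraph{Proof idea.}
When $\nu<2$, Proposition~\ref{prop:density} places a query within
$O(N^{-1/d})$ of a minimizer, and Lemma~\ref{lem:growth} converts this distance
into regret.  Proposition~\ref{prop:family} gives the lower bounds for
$\beta>2$.  At $\beta=2$, a sum of about $\log N$ rescaled copies
of~\eqref{eq:family} gives a well of curvature $\sqrt{\log N}$ with bounded
norm.

\begin{proof}
See Appendix~\ref{app:rates}.
\end{proof}

\begin{remark}[Polynomial objectives]
\label{rem:polynomials}
An exactly flat region is not essential.  Suppose that the initial design
contains an interior point of $\X$, taken as the origin.  Fix another interior
point $z$ and an even integer $q>\nu$.  Consider the polynomials
$|y-z|^q(|y|^2-2ty^{(1)})$, cut off smoothly outside $\X$, and enlarge $B_\nu$
to cover them.  They are at most $Ch^\nu$ on $\Ball(z,h^{\nu/q})$.  For
$h=cN^{-q/(d(q-\nu))}$, this ball contains $N+1$ disjoint balls of radius $h$.
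Lemma~\ref{lem:hole} gives $E_n\geq ch^\nu$ as long as $m_n=0$ and $n\leq N$.
The proof of Proposition~\ref{prop:family}, with $t=ch^{\nu/p}$, then yields
$$
  r_N\geq cN^{-\frac{\max(\nu,2)}{d}\cdot\frac{q}{q-\nu}}.
$$
The exponent tends to $\max(\nu,2)/d$ as $q\to\infty$.
\end{remark}

\section{From Gram determinants to vanishing polynomials}
\label{sec:gram}

\subsection{Large innovations near a point}

Let $\nu>2$.  By~\eqref{eq:tail}, a query at distance $\rho$ from an observed
quadratic minimum has innovation norm at least of order $\rho^2$, up to a
logarithm.  For small $\rho$, only the Taylor terms of order at most two can
supply so large an innovation, and they span a space of finite dimension.  We
make this quantitative through the identity between Gram determinants and
products of squared innovation norms, as used by \citet[Lemma~5.1]{vp2026}.

\begin{lemma}[Product of the distances]
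\label{lem:gram}
Let $2<\gamma<3$ with $\gamma\leq\nu$, and put $D:=d(d+3)/2$.  Let $0<w\leq1$,
$\Lambda\geq1$, $y_1,\ldots,y_m\in\Ball(0,1)$, and $\rho_i:=\max\{|y_i|,w\}$.
There is $C_0$, depending only on $k_\nu$, $\gamma$, and $d$, for which the
following statements hold.
\begin{enumerate}
\item If $P_{(0,y_1,\ldots,y_{i-1})}(y_i)\geq\rho_i^2/\Lambda$ for all $i$,
then
$$
  \prod_{i=1}^m\bigl(C_0\Lambda\rho_i^{\gamma-2}\bigr)\geq w^{d+D(\gamma-2)}.
$$
\item If $P_{(y_1,\ldots,y_{i-1})}(y_i)\geq\rho_i^2/\Lambda$ for all $i$, then
the same product is at least $w^{\gamma+d+D(\gamma-2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The space $\Hh_\nu$ embeds continuously in the H\"older space $C^{2,\gamma-2}$.
Taking representers of the terms in Taylor's formula at $0$ gives
$$
  k_\nu(\cdot,y_i)=k_\nu(\cdot,0)+T_1(y_i)+T_2(y_i)+T_3(y_i).
$$
The vectors $T_1(y_i)$ lie in a fixed space of dimension at most $d$.  The
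vectors $T_2(y_i)$ lie in a fixed space of dimension at most $d(d+1)/2=D-d$.
The norms of $T_1(y_i)$, $T_2(y_i)$, and the remainder $T_3(y_i)$ are at most
$C\rho_i$, $C\rho_i^2$, and $C\rho_i^\gamma$.

Consider the exterior product of the $m$ vectors
$k_\nu(\cdot,y_i)-k_\nu(\cdot,0)$.  Its norm is the square root of their Gram
determinant, that is, the product of their successive Gram--Schmidt norms.
The $i$th of these is at least $P_{(0,y_1,\ldots,y_{i-1})}(y_i)$.  In part~1,
the norm is therefore at least $\Lambda^{-m}\prod_i\rho_i^2$.

Expand the exterior product into $3^m$ terms.  A nonzero term has at most $d$
factors $T_1$ and at most $D-d$ factors $T_2$.  Since
$\rho_i\leq\rho_i^\gamma w^{1-\gamma}$ and
$\rho_i^2\leq\rho_i^\gamma w^{2-\gamma}$, Hadamard's inequality bounds the norm
of each term by
$$
  C^m\,w^{-d(\gamma-1)-(D-d)(\gamma-2)}\prod_i\rho_i^\gamma
  =C^m\,w^{-d-D(\gamma-2)}\prod_i\rho_i^\gamma.
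$$
Comparing the two bounds proves part~1.  For part~2, use the vectors
$k_\nu(\cdot,y_i)$ themselves.  There are now $4^m$ terms.  A nonzero term
contains $k_\nu(\cdot,0)$ at most once, and this factor has norm
$1\leq\rho_i^\gamma w^{-\gamma}$.
\end{proof}

\subsection{Polynomials that vanish on the design}

One linear factor per point would give a vanishing polynomial whose gradient
has size $\prod_i|y_i|$.  We obtain the $d$th root of this product by sharing
the factors among $d$ polynomials.  The elimination step is the one used in
K\"otter's interpolation algorithm in coding theory.

\begin{lemma}[A vanishing polynomial with a large gradient]
\label{lem:pivot}
Let $y_1,\ldots,y_m\in\Ball(0,1)\setminus\{0\}$.  There is
$Q\in\mathcal P_{m+1}$ that vanishes at $0,y_1,\ldots,y_m$ and satisfies
$$
  \sup_{\Ball(0,1)}|Q|\leq2^m,\qquad
  |\nabla Q(0)|\geq\prod_{i=1}^m|y_i|^{1/d}.
$$
\end{lemma}

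\begin{proof}
Start from $Q_j(y):=y^{(j)}$, $1\leq j\leq d$, and process the points in
order.  If all $Q_j$ vanish at $y_i$, change nothing.  Otherwise choose $j_0$
maximizing $|Q_j(y_i)|$, and make the simultaneous replacements
$$
  Q_j\leftarrow Q_j-\frac{Q_j(y_i)}{Q_{j_0}(y_i)}Q_{j_0}\quad(j\neq j_0),
  \qquad
  Q_{j_0}\leftarrow
  \biggl(|y_i|-\frac{\langle\cdot,y_i\rangle}{|y_i|}\biggr)Q_{j_0}.
$$
The new polynomials vanish at $0,y_1,\ldots,y_i$.  The largest degree increases
by at most one, and the largest sup norm at most doubles.  Since
$Q_{j_0}(0)=0$, the determinant of $(\nabla Q_1(0),\ldots,\nabla Q_d(0))$ is
multiplied by $|y_i|\leq1$.  At the end, this determinant is at least
$\prod_i|y_i|$.  By Hadamard's inequality, one of the $d$ gradients has the
required norm.
\end{proof}

\section{Minimax comparison}
\label{sec:minimax}

\subsection{Minimax losses}

A recommendation rule maps the $N$ queries and their values to a point
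$\widehat x_N\in\X$.  For a given EI policy, define
$$
  L_N^{\mathrm{EI}}(\beta)
  :=\inf_{\widehat x_N}\sup_{f\in\F_\beta}\{f(\widehat x_N)-f^\star\}.
$$
The rule may depend on $\beta$ and $B$.  In particular, it may refit any other
model to the data.  Let $\mathcal R_N^{\mathrm{det}}(\beta)$ be the same
quantity with the infimum also taken over all deterministic query rules.  Then
\begin{equation}
  cN^{-\beta/d}\leq\mathcal R_N^{\mathrm{det}}(\beta)
  \leq L_N^{\mathrm{EI}}(\beta)\leq R_N^{\mathrm{EI}}(\beta).
  \label{eq:chain}
\end{equation}
The first inequality is the usual bump argument.  Run a method on the zero
function.  Some ball $\Ball(z,h)\subset\K$ with $h=cN^{-1/d}$ misses its
queries and its recommendation.  By~\eqref{eq:scaling}, the function
$-ch^\beta\chi((\cdot-z)/h)$ belongs to $\F_\beta$, and it produces the same
observations.

Part~3 of Proposition~\ref{prop:vp}, applied with the kernel $k_\beta$, shows
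that $\mathcal R_N^{\mathrm{det}}(\beta)\asymp N^{-\beta/d}$.  By
Theorem~\ref{thm:rates}, the best query point of EI is therefore minimax-rate
optimal on $\F_\beta$ exactly when $\beta=\nu$ or $\beta<2$.

\subsection{Arbitrary recommendations}

\begin{theorem}[The threshold $\nu=2$]
\label{thm:recommendation}
Fix a deterministic weak-EI policy.
\begin{enumerate}
\item If $\nu\leq2$, then $L_N^{\mathrm{EI}}(\beta)\asymp N^{-\beta/d}$ for
every $\beta\geq\nu$.
\item If $\nu>2$, then, for every $\beta\geq\nu$, as $N\to\infty$,
$$
  L_N^{\mathrm{EI}}(\beta)\geq N^{-\beta^\sharp/d-o(1)},
  \qquad
  \beta^\sharp:=\nu\biggl(\frac{d+3}{2}+\frac{1}{\min(\nu,3)-2}\biggr).
$$
In particular, no recommendation rule attains the minimax rate when
$\beta>\beta^\sharp$.
\end{enumerate}
\end{theorem}

\paragraph{Proof idea.}
For $\nu\leq2$, the design near a minimizer is dense enough for stable local
polynomial reproduction of any degree at scale $N^{-1/d}$.  For $\nu>2$, run
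the policy on the function $f_0$ of~\eqref{eq:family}.  Lemmas~\ref{lem:gram}
and~\ref{lem:pivot} give a smooth function $g$ that vanishes on $X_N$ and whose
gradient at $0$ is only polynomially small.  The objectives $f_0+g$ and $f_0-g$
produce the same data, and no point is good for both.

\begin{proof}
See Appendix~\ref{app:recommendation}.
\end{proof}

\begin{remark}[Unknown smoothness]
The rule in part~1 depends on $\beta$ and $B$ only through a polynomial degree
and a radius, which can be taken dyadic.  One may try all degrees up to
$\log N$ and all dyadic radii in $[1/N,1]$, evaluate $f$ at the resulting
recommendations, and keep the best point seen.  With $O(\log^2N)$ additional
evaluations, this single procedure has regret $O(N^{-\beta/d})$ for every
$\beta\geq\nu$ and $B>0$.
\end{remark}

\subsection{Random initial designs}

The preceding lower bounds place the well next to a query point known in
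advance.  For exact EI with $\nu>2$, a bounded exponent can be proved without
this knowledge.

Consider a measurable strategy with internal randomness independent of $f$.
It draws $n_0$ initial points from a law that does not depend on $N$, and then
maximizes EI exactly.  It may use its randomness to break ties and to choose
$\widehat x_N$.

\begin{theorem}[Saturation under randomization]
\label{thm:randomized}
Let $\nu>2$.  There is $\beta^\flat<\infty$, depending only on $\nu$ and $d$,
such that, for every such strategy and every $\beta\geq\nu$,
$$
  \sup_{f\in\F_\beta}\mathsf E\bigl[f(\widehat x_N)-f^\star\bigr]
  \geq cN^{-\beta^\flat/d}
$$
for all sufficiently large $N$.
\end{theorem}

\paragraph{Proof idea.}
The minimum is no longer observed at the start, so some queries improve the
best value while having a small innovation norm.  Exact maximization lets us
compare each such query with the next one.  This splits them into two
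subsequences to which Lemma~\ref{lem:gram} still applies.  A random polynomial
replaces the perturbation $\pm g$.

\begin{proof}
See Appendix~\ref{app:randomized}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

For $\nu\geq2$, the rate $N^{-\nu/d}$ of \citet{vp2026} is a limit of the EI
criterion as well as of the function class.  It remains sharp on every smoother
Mat\'ern ball, and polynomial objectives come arbitrarily close to its
exponent.  For $\nu<2$, the rate improves with the smoothness of the objective
until it reaches $N^{-2/d}$.  The number two is the order of growth of a smooth
function at a nondegenerate interior minimum.  It is compared with the order
$\ell^\nu$ of the uncertainty that the model leaves at scale $\ell$.

The condition that a minimizer lies in $\K$ is needed only for the upper bounds
obtained from Proposition~\ref{prop:density}.  The lower bounds hold a fortiori
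on the full ball, and so does the last line of~\eqref{eq:rates}.  As in the
usual minimax argument, the hard objective depends on $N$.

Three questions remain open.  We have not determined the rates for boundary
minimizers when $\nu<2$.  The lower bounds in~\eqref{eq:rates} are proved for
deterministic policies, and the exact order of the expected regret under a
random initial design may differ.  Finally, $\beta^\sharp$ and $\beta^\flat$
are not claimed to be optimal.

\appendix

\section{Proof of the exact orders}
\label{app:rates}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
\emph{Upper bounds.}
If $\nu\geq2$ or $\beta=\nu$, use part~3 of Proposition~\ref{prop:vp}.
Otherwise Proposition~\ref{prop:density} gives a query in
$\Ball(x^\star,KN^{-1/d})$.  By~\eqref{eq:growth},
$r_N\leq C\omega_\beta(KN^{-1/d})$, which has the stated order.

\emph{Lower bounds outside the critical case.}
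If $\beta<2$ or $\beta=\nu$, use~\eqref{eq:chain}.  If $\beta>2$, use
Proposition~\ref{prop:family}.

\emph{The critical case $\nu<\beta=2$.}
We keep the notation of Subsection~\ref{sec:family}; here $p=\nu$.  Let
$t=c_1N^{-1/d}$, and let $J\asymp\log N$ be the largest integer with
$2^Jt\leq\ell_0/4$.  For $1\leq j\leq J$, put
$$
  u_j(y):=4^{-j}f_{2^jt}(2^jy)=b\,\psi(2^jy)\bigl(|y|^2-2ty^{(1)}\bigr).
$$
By~\eqref{eq:scaling}, $\norm{u_j}_1\leq C2^{-j}$ and $\norm{u_j}_3\leq C2^j$.
In the Sobolev inner product of order $2+d/2$, the Cauchy--Schwarz inequality
gives
$$
  |\langle u_i,u_j\rangle|\leq C\norm{u_i}_3\norm{u_j}_1\leq C2^{i-j},
  \qquad i\leq j.
$$
Hence $\norm{\sum_ju_j}_2\leq C\sqrt J$.  For a constant $c_2>0$ independent
of $c_1$, the function $f:=c_2J^{-1/2}\sum_ju_j$ belongs to $\F_2$.

This function is supported in $\Ball(0,\ell_0)$, vanishes at $0$, and is
nonnegative outside $\Ball(0,2t)$.  On $\Ball(0,2t)$, every cutoff equals one,
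so $f^\star=-c_2b\sqrt J\,t^2$.  At a point with $0<|y|\leq\ell_0$, at most
$\log_2(1/|y|)$ cutoffs are nonzero.  Thus, for $2t\leq\ell\leq\ell_0$ and
$0<|y|\leq\ell$,
$$
  |f(y)|\leq C\ell\,|y|\log_2(1/|y|)\leq C\ell^2\log(e/\ell)\leq M\ell^\nu,
$$
with $M$ independent of $c_1$.  Condition~\eqref{eq:flat} therefore holds with
radius $2t$.  For small $c_1$, the induction in the proof of
Proposition~\ref{prop:family} gives $m_N=0$.  Consequently
$r_N=c_2b\sqrt J\,t^2\geq cN^{-2/d}\sqrt{\log N}$.
\end{proof}

\section{Arbitrary recommendations}
\label{app:recommendation}

\subsection{Local polynomial reproduction}

\begin{proof}[Proof of Theorem~\ref{thm:recommendation}, part~1]
The lower bound is~\eqref{eq:chain}, and the case $\beta=\nu$ follows from
Proposition~\ref{prop:vp}.  Let $\beta>\nu$ and $L:=\lceil\beta\rceil$.  We use
the norming-set method of scattered data approximation
\citep[Chapter~3]{wendland2005}.

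Given $\ell\in(0,1]$, call $(x,a)\in\X\times\R^N$ admissible if
$$
  \sum_i|a_i|\leq2,\qquad
  a_i=0\ \text{ when }|x_i-x|>\ell,\qquad
  \sum_ia_iQ(x_i)=Q(x)\ \text{ for all }Q\in\mathcal P_L.
$$
The admissible pairs form a compact set.  Let $\widehat x_N$ be the first
component of a pair that minimizes $\sum_ia_if(x_i)$, or $x_1$ if there is no
admissible pair.  By~\eqref{eq:polynomial}, every admissible pair satisfies
$|f(x)-\sum_ia_if(x_i)|\leq C\ell^\beta$.  If some pair $(x^\star,a)$ is
admissible, it follows that
\begin{equation}
  f(\widehat x_N)-f^\star\leq2C\ell^\beta.
  \label{eq:recommendation-error}
\end{equation}

There is $C_L\geq1$ such that $\sup|\nabla Q|\leq C_L\ell^{-1}\sup|Q|$ on every
ball of radius $\ell$, for all $Q\in\mathcal P_L$.  Apply
Proposition~\ref{prop:density} with $\delta:=1/(4C_L)$, and take any
$\ell\in[KN^{-1/d},2KN^{-1/d}]$.  Put $Y:=X_N\cap\Ball(x^\star,\ell)$.  Each
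point of $\Ball(x^\star,(1-\delta)\ell)$ is within $\delta\ell$ of $Y$, so each
point of $\Ball(x^\star,\ell)$ is within $2\delta\ell$ of $Y$.  Hence
$$
  \sup_{\Ball(x^\star,\ell)}|Q|
  \leq\max_Y|Q|+\tfrac12\sup_{\Ball(x^\star,\ell)}|Q|,
  \qquad Q\in\mathcal P_L.
$$
The functional $Q|_Y\mapsto Q(x^\star)$ is therefore well defined and has norm
at most two for the maximum norm.  A Hahn--Banach extension to $\R^Y$ gives an
admissible pair $(x^\star,a)$.  Now~\eqref{eq:recommendation-error} completes
the proof.
\end{proof}

\subsection{Two objectives with the same observations}

\begin{proof}[Proof of Theorem~\ref{thm:recommendation}, part~2]
Fix $\delta>0$ and $\gamma\in(2,3)$ with $\gamma\leq\nu$.  Constants in this
proof may depend on both.  Put $\ell:=N^{-\delta}$, which is at most $\ell_0/2$
for large $N$.  Run the policy on the function $f_0$ of~\eqref{eq:family}.
Then $m_n=0$ for all $n\geq n_1$.

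\emph{Queries near the origin.}
List the nonzero points of $X_N\cap\Ball(0,\ell)$ chronologically as
$y_1,\ldots,y_m$.  All of them were selected after time $n_1$.
Proposition~\ref{prop:excluded}, with $t=|y_i|$ and $p=2$, and the
bound~\eqref{eq:plateau} give
$$
  |y_i|\geq w:=c\sqrt{\eN}.
$$
By~\eqref{eq:tail}, the innovation norm of $y_i$ is at least $|y_i|^2/\Lambda$,
where $\Lambda:=C\sqrt{\log N}$.  Removing earlier queries can only increase
the power function.  Part~1 of Lemma~\ref{lem:gram} therefore gives
$$
  \prod_{i=1}^m\bigl(C_0\Lambda|y_i|^{\gamma-2}\bigr)\geq w^{d+D(\gamma-2)}.
$$
For large $N$, each factor on the left is at most $N^{-\delta(\gamma-2)/2}$.
Hence $m$ is bounded independently of $N$.  The same inequality now gives
\begin{equation}
  \prod_{i=1}^m|y_i|^{2/d}
  \geq c(\log N)^{-C}\,\eN^{\frac{d+3}{2}+\frac1{\gamma-2}}.
  \label{eq:product}
\end{equation}

\emph{The perturbation.}
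Take $Q$ from Lemma~\ref{lem:pivot}, and set
$g(y):=c\,\ell^\beta\chi(y/\ell)Q(y)$.  Since $m$ is bounded, the functions
$z\mapsto\chi(z)Q(\ell z)$ are bounded in $\Hh_\beta$.  For small $c$,
\eqref{eq:scaling} gives $\norm g_\beta\leq B/2$.  Thus $f_\pm:=f_0\pm g$
belong to $\F_\beta$.  As $g$ vanishes on $X_N$, both functions produce the
same $N$ queries and values as $f_0$, and hence the same recommendation.

We have $f_\pm(0)=0$ and $\nabla f_\pm(0)=\pm\nabla g(0)$.
By~\eqref{eq:descent}, $f_\pm^\star\leq-c|\nabla g(0)|^2$.  On the other hand,
$f_+(\widehat x_N)+f_-(\widehat x_N)=2f_0(\widehat x_N)\geq0$.  One of the two
losses is therefore at least $c|\nabla g(0)|^2$.  By~\eqref{eq:product},
$$
  L_N^{\mathrm{EI}}(\beta)
  \geq cN^{-2\delta\beta}(\log N)^{-C}\,
  \eN^{\frac{d+3}{2}+\frac1{\gamma-2}}
$$
for all large $N$.  Let $\delta\downarrow0$ and $\gamma\uparrow\min(\nu,3)$.
\end{proof}

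\section{Random initial designs}
\label{app:randomized}

\subsection{Splitting an exact EI trajectory}

\begin{lemma}[Three subsequences with large innovations]
\label{lem:split}
Suppose that $f$ vanishes on a fixed ball $U\subset\X$, that
$f^\star\geq-3\eN$, and that EI is maximized exactly.  Put
$W(x):=\max\{f(x)-f^\star,\eN\}$.  After at most one deletion, the queries
$x_{n_0+1},\ldots,x_N$ can be split into three subsequences with the following
property.  At each point $x$, the power function of its predecessors in the
same subsequence is at least $W(x)/\Lambda$, where $\Lambda=C\sqrt{\log N}$.
\end{lemma}

\begin{proof}
Call step $n$ regular if $v_{n+1}\geq W(x_{n+1})/\Lambda$.  The regular steps
form the first subsequence.  By~\eqref{eq:plateau}, and
by~\eqref{eq:comparison} at a minimizer,
\begin{equation}
  E_n\geq c\max\{r_n,\eN\}.
  \label{eq:level-regret}
\end{equation}
Suppose that $I_n(x_{n+1})\leq E_n/2$.  Then~\eqref{eq:comparison} gives
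$v_{n+1}\geq cE_n$.  Write $f(x_{n+1})-f^\star=r_n+f(x_{n+1})-m_n$.  The bounds
\eqref{eq:level-regret} and~\eqref{eq:tail} show that the step is regular,
provided the constant in $\Lambda$ is large enough.  Every irregular step
therefore improves the best value, with
$$
  r_n-r_{n+1}\geq c_1\max\{r_n,\eN\},\qquad 0<c_1\leq1.
$$

Let $n<n'$ be irregular steps, and put $x:=x_{n+1}$ and $x':=x_{n'+1}$.  Then
$W(x')\leq W(x)$ and
$$
  I_n(x')-I_n(x)=r_{n+1}-r_{n'+1}
  \geq r_{n+1}-r_{n'}+c_1\max\{r_{n'},\eN\}\geq c_1W(x).
$$
Since $x$ maximizes $\EI_n$, \eqref{eq:comparison} gives
$I_n(x')-B_\nu s_n(x')\leq I_n(x)+Cv_{n+1}$.  Hence
$$
  B_\nu s_n(x')\geq(c_1-C/\Lambda)W(x),
$$
and $s_n(x')\geq W(x')/\Lambda$ for large $N$.

Number the irregular queries chronologically, and apply this bound to
consecutive ones.  For $j\geq2$, it gives the required lower bound at the $j$th
irregular query relative to a set containing the first $j-2$ of them.  Delete
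the first irregular query and split the others by parity.
\end{proof}

\subsection{A random polynomial perturbation}

\begin{proof}[Proof of Theorem~\ref{thm:randomized}]
\emph{The random objective.}
Only countably many points have positive probability of belonging to the
initial design.  Take as origin a point of $\operatorname{int}\K$ that is not
one of them.  Choose $\ell_0\leq1/2$ with $\Ball(0,2\ell_0)\subset\K$, and
define $U$, $\psi$, $b$, and $f_0$ as in Subsection~\ref{sec:family}.  Put
$$
  \gamma:=\min(\nu,5/2),\qquad
  A:=1+3\Bigl(D+\frac{d+\gamma}{\gamma-2}\Bigr),\qquad
  \ell:=\eN^{1/\beta},\qquad L:=\lceil\beta A\rceil+1.
$$
The number $A$ depends only on $\nu$ and $d$.  Since $\beta>2$, we have
$\sqrt{\eN}=o(\ell)$.

Let $Q_\xi\in\mathcal P_L$ have a standard Gaussian coefficient vector $\xi$,
independent of the randomness of the strategy.  Define
$$
  f:=f_0-2\eN\psi+\eN^2\,\chi(\cdot/\ell)\,Q_\xi.
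$$
Suppose that $|\xi|\leq\log N$.  The last term then has $\Hh_\beta$ norm
$O(\eN\log N)$ and sup norm at most $\eN$.  Hence $f\in\F_\beta$, $f$ vanishes
on $U$, and
\begin{equation}
  -3\eN\leq f^\star\leq-\eN,\qquad
  f(y)\geq0\ \text{ when }|y|>t_N:=\sqrt{3\eN/b}.
  \label{eq:random-well}
\end{equation}
Let $\mathcal G$ be the event that $|\xi|\leq\log N$ and that no initial point
lies in $\Ball(0,\ell)$.  Its probability tends to one.

\emph{Queries near the origin.}
Let $y_1,\ldots,y_m$ be the points of $X_N\cap\Ball(0,\ell)$, and put
$\rho_i:=\max\{|y_i|,\sqrt{\eN}\}$.  We claim that, on $\mathcal G$,
\begin{equation}
  \prod_{i=1}^m\rho_i\geq\eN^A,\qquad m\leq\beta A,\qquad
  |y_i-y_j|\geq c\eN\quad(i\neq j).
  \label{eq:random-design}
\end{equation}
Indeed, $f(y_i)-f^\star\geq b|y_i|^2-2\eN$, so $W(y_i)\geq c\rho_i^2$.  Apply
part~2 of Lemma~\ref{lem:gram}, with $w=\sqrt{\eN}$, to the points $y_i$ in
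each subsequence of Lemma~\ref{lem:split}.  Since $\rho_i\leq\ell$, each factor
in that lemma is at most $\rho_i^{(\gamma-2)/2}$ for large $N$.  The product of
the $\rho_i$ over one subsequence is thus at least
$\eN^{D+(d+\gamma)/(\gamma-2)}$.  The deleted point contributes at least $\eN$.
This proves the first bound in~\eqref{eq:random-design}.  The second follows
from $\rho_i\leq\eN^{1/\beta}$.

For the third, note that functions in a ball of $\Hh_\nu$ are uniformly
Lipschitz.  Both $I_n(x)$ and $s_n(x)$ are therefore at most $C\dist(x,X_n)$.
By~\eqref{eq:comparison} and~\eqref{eq:plateau},
$\dist(x_{n+1},X_n)\geq c\eN$ for $n_0\leq n<N$.

\emph{An unobserved direction.}
Let $\mathcal D$ be the event that~\eqref{eq:random-design} holds and
$|\widehat x_N|\leq t_N$.  It is determined by the observations and the
randomness of the strategy.  On $\mathcal D$, we construct $Q\in\mathcal P_L$
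with coefficients bounded by a constant such that
\begin{equation}
  Q(y_1)=\cdots=Q(y_m)=0,\qquad|\nabla Q(\widehat x_N)|\geq c\eN^{4A}.
  \label{eq:random-polynomial}
\end{equation}
If $m=0$, take $Q(y)=y^{(1)}$.  Otherwise relabel the points so that $y_1$ is
nearest to $\widehat x_N$.  Let $\lambda_i$ be an affine function with unit
gradient such that $\lambda_i(y_i)=0$ and
$\lambda_i(\widehat x_N)=|\widehat x_N-y_i|$.  For $i\geq2$, this distance is
at least $c\eN/2$ by separation.  It is also at least $|y_i|/2$ when
$|y_i|\geq2t_N$.  Hence it is at least $c\rho_i^2$, and
$\Pi:=\prod_{i\geq2}\lambda_i$ satisfies $\Pi(\widehat x_N)\geq c\eN^{2A}$.

If $\lambda_1|\nabla\Pi|\leq\Pi/2$ at $\widehat x_N$, take $Q:=\lambda_1\Pi$,
whose gradient there has norm at least $\Pi(\widehat x_N)/2$.  Otherwise
$\lambda_1(\widehat x_N)\geq c\,\Pi(\widehat x_N)$, and we take
$Q(y):=(y-\widehat x_N)^{(1)}\lambda_1(y)\Pi(y)$.  Its gradient at
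$\widehat x_N$ has norm at least $c\,\Pi(\widehat x_N)^2$.  This
proves~\eqref{eq:random-polynomial}.

\emph{The conditional law of the gradient.}
Fix the randomness of the strategy.  Each observation reveals a linear
functional of $\xi$ chosen as a function of the previous observations.  By
induction on the number of observations, the conditional law of $\xi$ is
Gaussian, with covariance equal to the orthogonal projector onto the common
kernel of these functionals.  On $\mathcal D$, this kernel contains the
coefficient vector of $Q$.  Moreover, $\chi(\cdot/\ell)=1$ near $\widehat x_N$.
By~\eqref{eq:random-polynomial}, some coordinate of $\nabla f(\widehat x_N)$ is
conditionally Gaussian with standard deviation at least
$\zeta:=c\eN^{2+4A}$.  Its density is at most $1/(\zeta\sqrt{2\pi})$, so
$$
  \mathsf P\bigl(\mathcal D\cap\{|\nabla f(\widehat x_N)|\leq\zeta/2\}\bigr)
  \leq(2\pi)^{-1/2}<2/5.
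$$

\emph{Conclusion.}
For large $N$, with probability at least $1/2$, the event $\mathcal G$ holds
and either $|\widehat x_N|>t_N$, or $|\widehat x_N|\leq t_N$ and
$|\nabla f(\widehat x_N)|>\zeta/2$.  The loss is at least $\eN$ in the first
case, by~\eqref{eq:random-well}.  It is at least $c\zeta^2$ in the second,
by~\eqref{eq:descent}.  By Fubini's theorem, some fixed $\xi$ with
$|\xi|\leq\log N$ gives an objective in $\F_\beta$ with expected loss at least
$c\eN^{4+8A}$.  The theorem follows with $\beta^\flat:=\nu(4+8A)$.
\end{proof}

\begin{thebibliography}{10}

\bibitem[Bull(2011)]{bull2011}
A.~D. Bull.
\newblock Convergence rates of efficient global optimization algorithms.
\newblock \emph{Journal of Machine Learning Research}, 12:2879--2904, 2011.

\bibitem[Jones et~al.(1998)]{jones1998}
D.~R. Jones, M.~Schonlau, and W.~J. Welch.
\newblock Efficient global optimization of expensive black-box functions.
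\newblock \emph{Journal of Global Optimization}, 13:455--492, 1998.

\bibitem[Liu(2026)]{liu2026}
Y.~Liu.
\newblock Bounded cumulative regret of GP-UCB at critical Mat\'ern smoothness.
\newblock arXiv:2612.50813, 2026.

\bibitem[Mockus et~al.(1978)]{mockus1978}
J.~Mockus, V.~Tiesis, and A.~\v{Z}ilinskas.
\newblock The application of Bayesian methods for seeking the extremum.
\newblock In \emph{Towards Global Optimization}, volume~2, pages 117--129.
North-Holland, 1978.

\bibitem[Schaback(1999)]{schaback1999}
R.~Schaback.
\newblock Improved error bounds for scattered data interpolation by radial
basis functions.
\newblock \emph{Mathematics of Computation}, 68:201--216, 1999.

\bibitem[Vazquez and Petit(2026)]{vp2026}
E.~Vazquez and S.~Petit.
\newblock Simple-regret rates and minimax optimality of fixed-prior expected
improvement in Mat\'ern and squared-exponential RKHSs.
\newblock arXiv:2607.29245, 2026.

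\bibitem[H.~Wang et~al.(2026)]{wangTS2026}
H.~Wang, Y.~Zheng, S.~Wang, and S.~H. Ng.
\newblock Convergence rates of Gaussian process Thompson sampling for efficient
global optimization.
\newblock arXiv:2610.19925, 2026.

\bibitem[J.~Wang et~al.(2026)]{wangEGO2026}
J.~Wang, H.~Wang, N.-Y. Chiang, J.~Mueller, T.~Hartland, and C.~G. Petra.
\newblock On the cumulative regret of efficient global optimization.
\newblock arXiv:2603.25311, 2026.

\bibitem[Wendland(2005)]{wendland2005}
H.~Wendland.
\newblock \emph{Scattered Data Approximation}.
\newblock Cambridge University Press, 2005.

\bibitem[Yarotsky(2013)]{yarotsky2013}
D.~Yarotsky.
\newblock Examples of inconsistency in optimization by expected improvement.
\newblock \emph{Journal of Global Optimization}, 56:1773--1790, 2013.

\end{thebibliography}

\end{document}
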